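# Separating lifted cover facets of the 0–1 knapsack polytope is $\Sigma_2^p$-complete under simultaneous lifting or down-lifting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nemhauser and Vance described the facets with integer coefficients that are lifted from a minimal cover of a 0–1 knapsack constraint. Separating these facets is a problem in NP. We show that separation becomes $\Sigma_2^p$-complete if we allow either fractional lifting coefficients or sequential up- and down-lifting in an arbitrary order. For both classes it is also $\Sigma_2^p$-complete to decide whether the facets close the integrality gap of a given knapsack problem. Thus, unless the polynomial hierarchy collapses, the exact bound that they give cannot be computed in polynomial time even with an oracle for integer programming. These results hold with or without nonoverlapping generalized upper bound constraints. Without down-lifting, we also show that the bound is NP-hard to approximate within any constant factor below 2, the factor achieved by the linear programming relaxation.

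*Keywords:* Cover facets; Knapsack polytope; Separation; Polynomial hierarchy

## 1. Introduction

Since the work of Crowder, Johnson and Padberg [6], solvers for 0–1 programs have tightened individual rows with lifted cover inequalities, choosing the cover and the lifting by heuristics. We show that, for two standard forms of lifting, making these choices exactly is complete for the second level of the polynomial hierarchy. It is therefore presumably harder than solving the 0–1 program itself.

Let $P$ be the convex hull of the 0–1 solutions of

$$\sum_{j\in N}a_jx_j\le b,\qquad \sum_{j\in S_l}x_j\le 1\quad\forall l\in L. \tag{1}$$

Here $N=\{1,\dots,n\}$, the data are integers with $0<a_j\le b$, and the *generalized upper bound* (GUB) sets $S_l$ partition $N$. When they are singletons, $P$ is the ordinary knapsack polytope. Let $P_{LP}$ be the set of solutions of (1) in $[0,1]^n$. We write $a(Q)=\sum_{j\in Q}a_j$, and $\chi^Q$ for the incidence vector of $Q$. A facet is identified with its defining inequality up to positive scaling. Every facet other than $x_j\ge0$ has the form $\alpha x\le\alpha_0$ with $\alpha_0>0$ and $0\le\alpha_j\le\alpha_0$.

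A *cover* is a set $C$ whose members lie in different GUBs and satisfy $a(C)>b$. It is *minimal* if no proper subset is a cover. Let $\mathcal M$ be the class of facets

$$\sum_{j\in C}x_j+\sum_{j\in N\setminus C}\alpha_jx_j\le |C|-1, \tag{2}$$

where $C$ is a minimal cover and the $\alpha_j$ are real. These are the *simultaneously lifted* facets studied by Balas and Zemel [2]. Let $\mathcal I$ be the subclass in which the $\alpha_j$ are integers.

*Sequential lifting* starts from a partition $N=C\cup N_0\cup N_1$. The variables in $N_0$ are fixed at 0, those in $N_1$ are fixed at 1, and $C$ is a minimal cover with $|C|\ge2$ for the remaining problem. Beginning with $x(C)\le|C|-1$, we free the fixed variables one at a time. Suppose that $\pi x\le\pi_0$ is the current inequality and $x_j$ is next. Let $\zeta$ be the maximum of $\pi x$ over the feasible 0–1 points in which $x_j$ takes the opposite value and the other fixed variables keep theirs. Only orders in which such points exist are allowed.

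- If $j\in N_0$, its coefficient is $\pi_0-\zeta$ (*up-lifting*).
- If $j\in N_1$, its coefficient is $\zeta-\pi_0$ and the right-hand side becomes $\zeta$ (*down-lifting*).

The result is a facet with integer coefficients and right-hand side, and with coefficient 1 on $C$ [16, Section II.2.1]. Let $\mathcal S$ be the class of these facets. Their computational use is described in [10].

Extending results of Balas [1] and of Balas and Zemel [2], Nemhauser and Vance [15] characterized $\mathcal I$. For a given cover there are easily computed integers $\beta_j$ such that $\alpha_j=\beta_j+1$ on a maximal *independent set* and $\alpha_j=\beta_j$ elsewhere. Independence requires all subsets that respect the GUBs to satisfy an explicit inequality. They used this description in a heuristic for finding a violated facet. Hojny and Roy [13] used it to separate exactly when there are few distinct weights.

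Gu, Nemhauser and Savelsbergh [11] proved that finding a violated lifted cover inequality is NP-hard. For $\mathcal I$ the problem is in NP, since small coefficients allow dynamic programming [12, 19]. Separation is also NP-complete for extended cover, $(1,k)$-configuration and weight inequalities [7]. For the larger classes, Hartvigsen and Zemel [12] showed that testing the validity of (2) is coNP-complete, and Chen and Dai [5] showed that computing a member of $\mathcal S$ from a given order is NP-hard.

All of these tasks can be done in polynomial time with an oracle for integer programming. So can separation over all facets of $P$, which is in coNP and, for the ordinary knapsack polytope, has a well-known pseudopolynomial algorithm [3]. Such an oracle is also the usual tool for measuring the strength of a family of cuts, as in the computation of the Chvátal closure by Fischetti and Lodi [8].

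Here we show that this approach cannot work in polynomial time for $\mathcal M$ or $\mathcal S$ unless the polynomial hierarchy collapses. For both classes, separation is complete for $\Sigma_2^p$, the class of problems solvable in nondeterministic polynomial time with an NP oracle. So is deciding whether the class closes the integrality gap. Thus $\mathcal M$ and $\mathcal S$ each lie between two classes whose separation problems are on the first level of the hierarchy, yet theirs are complete for the second. The closest result of this type that we know is due to Lodi, Ralphs and Woeginger [14] and concerns capacity constraints for vehicle routing.

In Section 2, we introduce the problem from which we reduce. In Section 3, we prove the main theorem, and in Section 4 we work through an example. In Section 5, we determine how well the bound given by $\mathcal M$ can be approximated.

## 2. Blocking subset sums

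An instance of the *blocking problem* consists of positive integers $g_j$ for $j\in J$, a list of positive integer *targets*, and a set $D=\{1,\dots,d\}\subseteq J$ with $d=2k\ge2$. A set $Q\subseteq J$ is a *solution* if $g(Q)$ is a target. A set $X\subseteq D$ is a *blocker* if it meets every solution, and it is *small* if $|X|\le k$. The question is whether there is a small blocker.

Problems of this kind are known to be $\Sigma_2^p$-hard [4, 9]. We give a proof because we need three additional properties.

(A1) For each $i\in D$, the only subset of $J$ with sum $g_i$ is $\{i\}$.

(A2) Every solution contains at least two members of $D$.

(A3) If $X$ is a small blocker, then $D\setminus X$ is a blocker.

**Lemma 1.** *On instances satisfying (A1)–(A3), the blocking problem is $\Sigma_2^p$-hard. It is NP-hard on such instances when all numbers are polynomially bounded.*

**Proof.** Let $\varphi_0(v,u)$ be a formula in conjunctive normal form with at most three literals per clause. It is $\Sigma_2^p$-complete to decide whether some $v=(v_1,\dots,v_{k-1})$, $k\ge2$, makes $\varphi_0(v,\cdot)$ unsatisfiable [18].

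Introduce variables $y_1,\dots,y_k$, and obtain $\varphi$ by adding, for each $i<k$, the four clauses expressing $v_i=y_i\oplus y_k$. Call $y$ *good* if it cannot be extended to a satisfying assignment of $\varphi$. A good $y$ exists if and only if the original answer is yes. The complement of a good $y$ is good.

We use the standard reduction to subset sum, with a decimal digit for each variable and each clause. Each literal gives a number with a 1 in the digit of its variable and in the digits of the clauses containing it. Each clause gives two further numbers with a single 1 in its digit. No addition produces a carry. Let $D$ consist of the $2k$ literals of the $y_i$.

The first target has 1 in each variable digit and 3 in each clause digit. The sets of literals occurring in its solutions are exactly the satisfying assignments of $\varphi$. The other targets are $g_{y_i}+g_{\bar y_i}$ for $i=1,\dots,k$, each with the unique solution $\{y_i,\bar y_i\}$. This gives (A2).

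A small blocker contains exactly one member of each pair, so it is the set of false literals of some $y$. That set is a blocker if and only if $y$ is good. This proves the equivalence and (A3). Finally, a set with sum $g_\lambda$, where $\lambda\in D$, contains $\lambda$ or $\bar\lambda$. It cannot contain $\bar\lambda$, because one of the added clauses contains $\bar\lambda$ but not $\lambda$. This gives (A1).

For the second statement we reduce from not-all-equal 3-satisfiability [17]. Let $J=D$ be the set of literals, numbered $1,\dots,d$, and put $g_j=\sum_{i=0}^3j^iM^i$ with $M=d^4+1$. The value $g(Q)$ determines $|Q|$ and the first three power sums of $Q$. By Newton's identities, a set with at most three members is the only set with its sum. Take as targets the sums of the complementary pairs, of the clauses, and of the clauses with all literals negated. The small blockers are then the sets of true literals of the not-all-equal assignments, and (A1)–(A3) hold. □

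Multiplying all numbers by 4, we assume from now on that every $g_j$ and every target is at least 4.

## 3. The complexity of lifted cover facets

Let $\mathcal F$ be a class of facets and $c$ a nonnegative integer vector. Write $v_{IP}=\max\{cx:x\in P\}$, and let $v_{\mathcal F}$ be the maximum of $cx$ over the points of $P_{LP}$ that satisfy every member of $\mathcal F$. We consider two problems.

SEP($\mathcal F$): Given (1) and a rational $x^*\in P_{LP}$, does $x^*$ violate a member of $\mathcal F$?

GAP($\mathcal F$): Given (1) and $c$, is $v_{\mathcal F}=v_{IP}$?

The characterization of Nemhauser and Vance suggests why two quantifiers should appear. To find a violated facet, we seek a set of variables to receive their higher coefficient, and every subset of that set must pass a test. For $\mathcal I$, dynamic programming carries out all the tests at once.

We construct facets of the same shape in which the two possible coefficients $h_j-1$ and $h_j$ are exponentially large, so that the test is a subset sum problem. In $\mathcal S$, integrality forces a choice between the two values. In $\mathcal M$ the coefficients may be fractional, and we make the selection of the cover force that choice instead.

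**Theorem 2.** *Let $\mathcal F$ be $\mathcal M$, $\mathcal S$ or $\mathcal M\cup\mathcal S$. Then SEP($\mathcal F$) and GAP($\mathcal F$) are $\Sigma_2^p$-complete. They are NP-complete when $a$ and $b$ are written in unary. The hardness statements hold without GUB constraints, and for every $\mathcal F$ with $\mathcal M\cap\mathcal S\subseteq\mathcal F\subseteq\mathcal M\cup\mathcal S$.*

**Proof.** *Step 1. Membership.* A member of $\mathcal M$ is specified by its cover, its coefficients, and $n$ affinely independent feasible 0–1 points on it. These data have polynomial size, and an NP oracle checks validity.

A member of $\mathcal S$ is specified by a partition and an order. Each new coefficient is nonnegative and at most the sum of the earlier ones. Hence all coefficients have polynomial size and can be computed with an NP oracle.

For SEP we guess one member of $\mathcal F$. For GAP we guess at most $n$ members, which suffice by linear programming duality, and compare the resulting bound with $v_{IP}$. The oracle is needed only for knapsack problems with GUBs and the given weights. When $a$ and $b$ are unary, dynamic programming replaces it.

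For hardness, take a blocking instance satisfying (A1)–(A3). We construct a knapsack without GUBs, a vector $c$, and a point $x^*\in P_{LP}$ with $cx^*>v_{IP}$, such that the following statements hold.

(i) If there is a small blocker, then $cx\le v_{IP}$ follows from $x\ge0$ and two members of $\mathcal M\cap\mathcal S$.

(ii) If $x^*$ violates a member of $\mathcal M\cup\mathcal S$, then there is a small blocker.

For every $\mathcal F$ in the stated range, both SEP and GAP then have the answer yes exactly when there is a small blocker. The construction takes polynomial time, and its numbers are polynomially bounded when those of the blocking instance are. The theorem will therefore follow from Lemma 1.

*Step 2. The knapsack.* Each item has a positive integer *size* $h_j$ and an integer *bonus* $\delta_j$.

We begin with a set $V$ of $4d$ *switches*. For each $i\in D$ there is a block of four switches with bonuses

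$$\ell_i+1,\quad \ell_i,\quad \ell_i,\quad \ell_i-1,\qquad\text{where }\ell_i=3(d+1-i).$$

For $X\subseteq D$, let $U_X$ contain the first and last switch of block $i$ if $i\in X$, and the middle two otherwise. Thus $|U_X|=2d$.

For $U\subseteq V$, let $f_m(U)$ be the sum of the $m$ largest bonuses in $U$, or of all of them if $|U|<m$. Put $F_m=f_m(U_D)$. Then $0=F_0<F_1<\dots<F_{2d}$ and, for $m\le2d$,

$$f_m(U_X)=\begin{cases}F_m-1&\text{if }m=2i-1\text{ with }i\in D\setminus X,\\ F_m&\text{otherwise.}\end{cases} \tag{3}$$

Let $H$ be the least odd integer that is at least $g(J)+4$ and exceeds every target. Put

$$q=4d+6,\qquad T=(q-1)H+1,\qquad \Delta=\delta(V)+1,$$

and define $p$ by $2^p\le T-1<2^{p+1}$. Note that $T-1$ is odd. The set $N$ consists of the following items.

| Items | Size | Bonus |
|---|---|---|
| the members $j$ of $J$ | $g_j$ | $0$ |
| the $4d$ switches | $H$ | as above |
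| $q-2d$ *fillers* | $H$ | $-\Delta$ |
| the *ruler* $B$, with four items of each size | $1,2,4,\dots,2^p$ | $-\Delta$ |
| one *key* for each triple $(\tau,m,\rho)$ below | $T-\tau-mH$ | $-\rho$ |

There are four kinds of keys:

- a *target key* $(\tau,0,0)$ for each target $\tau$;
- the *count key* $(0,2d+1,0)$;
- a *cap key* $(0,m,F_m+1)$ for each $m=1,\dots,2d$;
- a *link key* $(g_i,2i-1,F_{2i-1})$ for each $i\in D$.

All sizes are at most $T-1$, and all sizes outside $B$ are at least 4. Since $4\le\tau+mH\le(2d+1)H$, every key $j$ satisfies

$$T/2+2<h_j\le T-4. \tag{4}$$

Set $s=2\sum_j|\delta_j|$, $a_j=sh_j-\delta_j$ and $b=sT$. A set of total size less than $T$ is feasible, and a set of total size greater than $T$ is not. A set of total size $T$ is feasible if and only if its bonus is nonnegative, in which case we call it *critical*.

A critical set contains no filler or ruler item, by the choice of $\Delta$. It contains a key because $h(J\cup V)<T$, and only one by (4). Since $g(J)<H$ and $\tau<H$, the critical sets are exactly the unions of a key $(\tau,m,\rho)$ with sets $Q\subseteq J$ and $U\subseteq V$ satisfying

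$$g(Q)=\tau,\qquad |U|=m,\qquad \delta(U)\ge\rho. \tag{5}$$

*Step 3. The objective and the point.* Let

$$c=2h-\chi^{D\cup V}.$$

Every critical set contains at least two members of $D\cup V$. For target keys this is (A2), and for link keys it follows from (A1). The cap key with $m=1$ is in no critical set, since $F_1$ is the largest bonus. All other keys have $m\ge2$. Thus $cx\le2(T-1)$ is valid. A subset of $B$ of total size $T-1$ attains equality, so $v_{IP}=2(T-1)$.

Next we define costs $w_j$. Put

$$K=d\sum_{i\in D}(2\ell_i^2+2),\qquad W=K+k+1,\qquad\theta=W-\tfrac12.$$

A switch $u$ has cost $d\delta_u^2$, a member of $J$ has cost $2d+1$, a key has cost $W$, and all other items have cost 0. Let $\omega=w(N)$.

For $X\subseteq D$, let $Z_X=X\cup(V\setminus U_X)$. Block $i$ contributes $2d\ell_i^2$ to $w(V\setminus U_X)$ if $i\in X$, and $2d\ell_i^2+2d$ otherwise. Hence

$$w(Z_X)=K+|X|. \tag{6}$$

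The sets $Z_X$ and $Z_{D\setminus X}$ partition $D\cup V$, so $w(D\cup V)=2(K+k)$.

Denote the ruler items of size $2^i$ by $r_{i,1},\dots,r_{i,4}$. An *exchange* is one of the pairs

$$(\{r_{i,t}\},\{r_{i,1}\})\quad(0\le i\le p,\ t=2,3,4),\qquad(\{r_{i+1,1}\},\{r_{i,1},r_{i,2}\})\quad(0\le i<p).$$

An exchange $(E,E')$ uses at most two items of any size. The binary expansion of $T-1-h(E)$ therefore gives a set $G\subseteq B\setminus(E\cup E')$ for which $E\cup G$ and $E'\cup G$ both have total size $T-1$. Let $\mathcal R$ list these two sets for every exchange. It has at most $2n$ entries. Let $x^0$ be the average of their incidence vectors, and put

$$\varepsilon=\frac1{80n^2T^3\omega^2},\qquad \mu=1-\frac{\varepsilon(hw-\theta)}{T-1},\qquad x^*=\mu x^0+\varepsilon w.$$

Since $\theta\le\omega\le hw\le(T-1)\omega$ and $\varepsilon\omega\le\frac12$, we have $\frac12\le\mu\le1$. The supports of $x^0$ and $w$ are disjoint, so $x^*\in[0,1]^n$. Moreover, $hx^*=T-1+\varepsilon\theta$, which gives $ax^*\le s(T-\frac12)+s/2=b$. Thus $x^*\in P_{LP}$.

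For every vector $z$,

$$(h-z)x^*-(T-1)=\varepsilon(\theta-wz)-\mu\,zx^0. \tag{7}$$

Taking $z=\frac12\chi^{D\cup V}$ gives $cx^*=v_{IP}+\varepsilon$.

*Step 4. Proof of (i).* We first obtain $\sum_{j\in B}h_jx_j\le T-1$ by sequential lifting, with all items outside $B$ fixed at 0. Alternating the two kinds of lifting to produce large coefficients is an idea of Gu; see [5, 11].

Start with $C$ consisting of two ruler items of size 1. Let $N_1$ contain one further ruler item of each size $1,2,\dots,2^{p-1}$, together with a set $G_0$ of ruler items representing $T-1-2^p$ in binary. Four copies of each size suffice for these choices and those below. Since $h(N_1)=T-2$, the set $C$ is a minimal cover of the remaining problem.

Let $A$ be the set of free items. We maintain three properties:

- the current inequality is $\sum_{j\in A}h_jx_j\le\pi_0$, with $\pi_0\le h(A)$;
- $\pi_0$ is $T-1$ minus the total size still fixed at 1;
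- every integer from 0 to $h(A)$ is the total size of a subset of $A$.

Up-lifting a ruler item with $h_j\le\pi_0$ gives $\zeta=\pi_0-h_j$. Down-lifting one with $\pi_0+h_j\le h(A)$ gives $\zeta=\pi_0+h_j$. In both cases the new coefficient is $h_j$, and the properties persist because $h_j\le h(A)$.

For $i=0,\dots,p-1$, down-lift the item of size $2^i$ in $N_1\setminus G_0$ and then up-lift an item of size $2^{i+1}$. By induction, stage $i$ begins with $\pi_0=2^i$ and $h(A)\ge2^{i+1}$, so both conditions are met. Afterwards $h(A)\ge2^{p+1}>T-1$. We can therefore down-lift $G_0$ and then up-lift the rest of $B$.

Now let $X$ be any blocker. We claim that $Z_X$ meets every critical set (5).

- For a target key, $X$ meets $Q$.
- For the count key, $|U|>|U_X|$, so $U\not\subseteq U_X$.
- For a cap key, $U\not\subseteq U_X$ by (3).
- For link key $i$, we have $Q=\{i\}$ by (A1). Either $i\in X$, or $U\not\subseteq U_X$ by (3).

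Up-lift the remaining items, leaving $Z_X$ until last. When $j$ is lifted, a subset of $B$ shows that $\zeta\ge T-1-h_j$. Thus no coefficient exceeds the size of its item. It follows that $\zeta\le T-h_j$. For $j\notin Z_X$ no critical set is yet available, so $\zeta=T-1-h_j$. We obtain a member $\alpha^Xx\le T-1$ of $\mathcal S$ with

$$h-\chi^{Z_X}\le\alpha^X\le h.$$

The fillers and $U_X$ are $q$ items of size $H$, so they form a minimal cover. Their coefficients are all $H$, and $T-1=(q-1)H$. Dividing by $H$ shows that the facet also belongs to $\mathcal M$.

If $X$ is small, then $D\setminus X$ is a blocker by (A3), and $\alpha^X+\alpha^{D\setminus X}\ge c$. This proves (i).

*Step 5. The facets violated by $x^*$.* Scale any facet violated by $x^*$ so that it reads $(h-z)x\le T-1$. Put $\eta=1/(4nT\omega)$. We show that

$$wz<\theta,\qquad |z_j|\le\eta\quad(j\in B),\qquad -\eta\le z_j\le2\quad(j\in N). \tag{8}$$

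Validity gives $z(R)\ge0$ for every set $R$ of total size $T-1$. Hence $zx^0\ge0$, and (7) gives $wz<\theta$.

Every coefficient is at most $T-1$, so $z_j\ge-(T-1)$ and $\theta-wz\le T\omega$. By (7), $zx^0\le2\varepsilon T\omega$. Consequently,

$$0\le z(R)\le\kappa\quad\text{for all }R\in\mathcal R,\qquad\text{where }\kappa=4n\varepsilon T\omega=\frac{\eta}{5T}.$$

It follows that $|z(E)-z(E')|\le\kappa$ for every exchange.

Let $t=z_{r_{0,1}}$ and $e_i=|z_{r_{i,1}}-2^it|$. Then $e_0=0$ and $e_{i+1}\le2e_i+2\kappa$, so $e_i\le2\kappa(2^i-1)$. Thus $|z_j-h_jt|\le2\kappa h_j$ for all $j\in B$. Summing over one set in $\mathcal R$ gives $|t|\le3\kappa$. Therefore

$$|z_j|\le5\kappa h_j\le\eta\qquad(j\in B).$$

For $j\notin B$, choose $R\subseteq B$ of total size $T-1-h_j$. Validity gives $z_j\ge-z(R)\ge-5\kappa T=-\eta$.

Finally, each $j$ belongs to a feasible set $R$ on which the facet is tight, since otherwise the facet would be $x_j\ge0$. For this set, $z(R)=h(R)-(T-1)\le1$. Hence $z_j\le1+n\eta\le2$, and (8) is proved.

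In particular,

$$|h_j-z_j-1|\le\eta\ \text{ if }h_j=1,\qquad h_j-z_j\ge2-\eta\ \text{ otherwise.} \tag{9}$$

*Step 6. The violated members of $\mathcal M\cup\mathcal S$.* We show that, for such a facet, either $z$ is integral or $z$ vanishes on at least $2d$ switches.

Suppose the facet belongs to $\mathcal S$. For some $\gamma>0$, the inequality $\gamma(h-z)x\le\gamma(T-1)$ has integer data and a coefficient equal to 1. By (9), all coefficients are positive and the smallest belongs to an item $j$ of size 1. Hence $\gamma(1-z_j)=1$ and $|\gamma-1|\le2\eta$. The integer $\gamma(T-1)$ then differs from $T-1$ by less than 1. Thus $\gamma=1$ and $z$ is integral.

Suppose instead that the facet belongs to $\mathcal M$, with minimal cover $C$. Then

$$h_j-z_j=\frac{T-1}{|C|-1}\qquad(j\in C). \tag{10}$$

If $C$ contained a key, (4) and (8) would place this value strictly between $(T-1)/2$ and $T-1$. That is impossible because $|C|$ is an integer.

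If $C$ contained a ruler item $j$, then $|h_j(|C|-1)-(T-1)|\le n\eta<1$. The power of two $h_j$ would divide the odd number $T-1$, so $h_j=1$. By (9) and (10), all members of $C$ would have size 1. But there are only four such items, and they do not form a cover.

Since $J$ is feasible, $C$ therefore contains a switch or a filler. The value in (10) is then at least $H-2>g(J)+\eta$, so $C$ contains no member of $J$. Thus all members of $C$ have size $H$, and minimality gives $|C|=q$. By (10), $z$ vanishes on $C$. There are only $q-2d$ fillers, so $C$ contains at least $2d$ switches.

*Step 7. Proof of (ii).* Let $z$ be as in Step 6, and put $y_j=\max\{z_j,0\}$. By (8),

$$wy<\theta+\eta\omega<W. \tag{11}$$

Let $\xi$ be the largest value of $y$ on a key. Keys have cost $W$, so $\xi<1$. Validity requires $z(R)\ge1$ for every critical set $R$. Hence

$$y(Q)+y(U)\ge1-\xi>0\quad\text{whenever }Q,U\text{ satisfy (5) for some key.} \tag{12}$$

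Let $U^*$ be the set of switches on which $y$ vanishes. Applying (12) to the count key gives $|U^*|\le2d$. Every other switch $u$ satisfies $y_u\ge1-\xi$. This is clear if $z$ is integral. Otherwise $|U^*|=2d$ by Step 6, and we apply (12) to the count key and $U^*\cup\{u\}$.

The cap keys give $f_m(U^*)\le F_m$ for $m\le|U^*|$. For $|U^*|<m\le2d$, we have $f_m(U^*)\le F_{|U^*|}<F_m$. Define

$$X=\{i\in D:f_{2i-1}(U^*)=F_{2i-1}\}.$$

If $i\in X$, then $2i-1\le|U^*|$. Apply (12) to link key $i$, the set $Q=\{i\}$, and the $2i-1$ members of $U^*$ with the largest bonuses. This gives $y_i\ge1-\xi$.

By (3) and the integrality of the bonuses, $f_m(U^*)\le f_m(U_X)$ for all $m\le2d$. List the bonuses of $U^*$ and $U_X$ in nonincreasing order as $(\sigma_m)$ and $(\sigma'_m)$, padding the first list with zeros to length $2d$. The partial sums of $\sigma'_m-\sigma_m$ are nonnegative, and $\sigma'_m+\sigma_m$ is nonnegative and nonincreasing. Summation by parts gives

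$$\sum_m(\sigma'_m-\sigma_m)(\sigma'_m+\sigma_m)\ge0.$$

Thus $w(U^*)\le w(U_X)$. By (6), the set $X\cup(V\setminus U^*)$ has cost at least $K+|X|$, and we have shown that $y\ge1-\xi$ on this set.

If $X$ is not a blocker, there is also a solution $Q$ disjoint from $X$. Its members have cost $2d+1$, and $y(Q)\ge1-\xi$ by (12). Put $\Gamma=K+|X|$ if $X$ is a blocker, and $\Gamma=K+|X|+2d+1$ otherwise. Adding the contribution of a key on which $y=\xi$, we obtain

$$wy\ge\xi W+(1-\xi)\Gamma.$$

By (11), $\Gamma<W=K+k+1$. Therefore $X$ is a blocker and $|X|\le k$. □

A mixed integer linear program can be solved in polynomial time with an NP oracle, and knowing $v_{\mathcal F}$ and $v_{IP}$ decides GAP. This gives the following consequence.

**Corollary 3.** *Let $\mathcal F$ be $\mathcal M$ or $\mathcal S$. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an oracle for mixed integer linear programming solves SEP($\mathcal F$) or computes $v_{\mathcal F}$ exactly, even for one knapsack constraint. Unless $\mathrm P=\mathrm{NP}$, neither task has a pseudopolynomial algorithm.*

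The order in Step 4 changes between up- and down-lifting an unbounded number of times. This is necessary unless the hierarchy collapses. During a run of up-liftings, $\pi_0$ is constant and bounds each new coefficient. During a run of down-liftings, the same is true of $\sum_j\pi_j-\pi_0$. Each run therefore multiplies the sum of the coefficients by at most $n$. With a fixed number of runs the coefficients are polynomially bounded, dynamic programming computes them, and both problems are in NP.

## 4. An example

We follow the construction on a small instance to show how the choice of a cover selects a blocker.

**Example 1.** Let $J=D=\{1,2\}$, $g_1=4$ and $g_2=8$, with the single target 12. The small blockers are $\{1\}$ and $\{2\}$. Here $H=17$, $q=14$ and $T=222$. The two blocks of switches have bonuses $7,6,6,5$ and $4,3,3,2$, so

$$(F_1,F_2,F_3,F_4)=(7,12,16,18).$$

There are ten fillers and 32 ruler items. The target key has size 210, and the count key has size 137. The cap keys have sizes 205, 188, 171 and 154. The link keys have sizes 201 and 163.

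For $X=\{1\}$, the cover $C$ consists of the fillers and the switches with bonuses $7,5,3,3$. The first link key, item 1 and the switch with bonus 7 form a critical set, since $201+4+17=222$. Thus item 1 receives the lower of its two coefficients. The second link key does not have this effect on item 2, because $7+5+3<16$. The count key lowers the coefficient of each switch outside $C$. After division by 17, the facet is

$$\sum_{j\in C}x_j+\frac{16}{17}\sum_{j\in V\setminus C}x_j+\frac3{17}x_1+\frac8{17}x_2+\sum_{j\in N'}\frac{h_j}{17}x_j\le13,$$

where $N'$ consists of the keys and the ruler.

For $X=\{2\}$, the cover uses the other four switches, with bonuses $6,6,4,2$. Now $6<7$ and $6+6+4=16$, so the coefficients of $x_1$ and $x_2$ are $4/17$ and $7/17$. Adding the two facets and multiplying by 17 gives $cx\le442=v_{IP}$.

## 5. Approximating the bound

In the $\Sigma_2^p$-hard instances, the violation is exponentially small. We now show that, for $\mathcal M$, allowing a tolerance removes one level of difficulty but not both. Recall that the linear programming bound for a knapsack problem with $a_j\le b$ is at most $2v_{IP}$. It therefore approximates $v_{\mathcal I}$ and $v_{\mathcal M}$ within a factor of 2.

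**Theorem 4.** *(a) Let $\mathcal F$ be $\mathcal I$ or $\mathcal M$. For every fixed $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish $v_{\mathcal F}\le(1+\varepsilon)v_{IP}$ from $v_{\mathcal F}\ge(2-\varepsilon)v_{IP}$, even without GUB constraints and with $v_{IP}$ given. Hence approximating $v_{\mathcal F}$ within any constant factor below 2 is NP-hard.*

*(b) With an NP oracle, a number between $v_{\mathcal M}$ and $(1+\varepsilon)v_{\mathcal M}$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** (a) Take a subset sum instance with positive integers $g_1,\dots,g_\nu\le\tau$ and target $\tau$. Let $t=\max\{\nu,\lceil3/\varepsilon\rceil\}$, and put

$$m=t^2,\qquad M=t^4,\qquad b=M\tau+m-1.$$

The knapsack has $m$ *unit items* of weight and profit 1, one *heavy item* of weight $b-t$ and profit $m-t$, and items of weights $Mg_1,\dots,Mg_\nu$ and profit 0. Then $v_{IP}=m$.

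Suppose $g(Q)=\tau$ for some $Q$. The unit items and $Q$ have total weight $b+1$, so they form a minimal cover $C$. Up-lifting the heavy item first gives it the coefficient $|C|-1-t\ge m-t$. The resulting member of $\mathcal I$ implies

$$cx\le|C|-1\le m+t\le(1+\varepsilon)m.$$

Suppose there is no such $Q$. Let $x^*$ equal $(t+1)/(t+2)$ on the heavy and unit items, and 0 elsewhere. It belongs to $P_{LP}$ because $(m-t)(t+1)\le b$, and $cx^*\ge(2-3/t)m\ge(2-\varepsilon)m$. We show that $x^*$ satisfies every member of $\mathcal M$.

A minimal cover containing a unit item has weight exactly $b+1$. Without the heavy item it would give a solution of the subset sum instance. It therefore consists of the heavy item and $t+1$ unit items. A minimal cover without unit items consists either of the heavy item and one other item, or of items whose weights are multiples of $M$.

In each case some member can be removed to leave weight strictly below $b$. In the last case this holds because $M$ does not divide $b$. The remaining set is tight for (2) and has room for another unit item. Hence every unit item outside the cover has coefficient 0. On the support of $x^*$, the inequality is thus either a cover inequality in $t+2$ variables or an inequality in the heavy variable alone. The point $x^*$ satisfies both kinds.

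(b) We may assume that $1/\varepsilon$ is an integer. Call a valid inequality of the form (2) *coarse* if its coefficients are nonnegative multiples of $\varepsilon/n$. Its coefficients are at most $n$, so its left-hand side takes at most $n^3/\varepsilon+1$ values. Dynamic programming over these values recognizes coarse inequalities in polynomial time. Let $v'$ be the least bound obtainable by adding at most $n$ coarse inequalities to $P_{LP}$. This is a rational number of polynomial size, and binary search with an NP oracle computes it.

A coarse inequality is a nonnegative combination of facets, each tight at all the points $\chi^{C\setminus\{j\}}$, $j\in C$. Such a facet has a common coefficient on $C$, and its right-hand side is $|C|-1$ times that coefficient. It is therefore a nonnegativity constraint or a member of $\mathcal M$. Hence $v'\ge v_{\mathcal M}$.

Conversely, take at most $n$ members of $\mathcal M$ that give the bound $v_{\mathcal M}$, and round their coefficients down to multiples of $\varepsilon/n$. The resulting inequalities are coarse. If $x\in P_{LP}$ satisfies them, it violates each original inequality by at most $\varepsilon$, so $x/(1+\varepsilon)$ satisfies the originals. Hence $v'\le(1+\varepsilon)v_{\mathcal M}$. □

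The instances in part (a) are solved by down-lifting the heavy item, and the rounding in part (b) does not preserve membership in $\mathcal S$. We leave the approximability of $v_{\mathcal S}$ open.
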